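\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\MA}{\mathcal{M}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Pmax}{\mathit{Pmax}}
\newcommand{\Pmin}{\mathit{Pmin}}
\newcommand{\eps}{\epsilon}
\newcommand{\br}{\mathbf{r}}
\newcommand{\goal}{\mathbf{1}_G}

\begin{document}
\title{High-precision Verification of Fixed Parametric Markov Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Van de Glind, Volk and Willemse bound the optimal time-bounded reachability probabilities of a parametric Markov automaton (pMA) by discretizing time. Certifying precision $\eps$ takes $\Theta(1/\eps)$ steps. We give bounds without a discretization error, for every non-zeno pMA with polynomial transition functions. For exit rates at most $\lambda$ and time bound $t$, the error at order $K$ is at most $(2\lambda t)^{K+1}/(K+1)!$.

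For a fixed model and time bound, we obtain two algorithmic results. I)~Synthesis, and verification of the feasibility and demonic relations, take time polynomial in $\log(1/\eps)$. II)~The robust and angelic-aid relations, which the optimal probabilities do not determine, can be verified in space polynomial in $\log(1/\eps)$. The degrees of these polynomials depend on the model.

The second result is optimal. There is one acyclic, multi-affine pMA on which robust and angelic-aid verification are PSPACE-complete when $\eps$ is given in binary, and undecidable when an exact answer is required. Exact verification of the other two relations is decidable if Schanuel's conjecture holds.
\end{abstract}

\section{Introduction}

\emph{Markov automata (MA)} combine nondeterminism, probabilistic branching and exponential delays. Van de Glind, Volk and Willemse~\cite{GVW} introduced \emph{parametric Markov automata (pMA)}, whose rates and probabilities are functions of unknown parameters. They study two problems for time-bounded reachability. \emph{Synthesis} splits a parameter region into satisfying and violating valuations. \emph{Satisfaction verification} checks a whole region under one of four relations, which differ in how schedulers and valuations are quantified.

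Their main theorem~\cite[Theorem~2]{GVW} bounds the optimal probability at every valuation by means of two discrete-time models. It uses a time step $\delta$ and a Taylor order $K$. Two things limit it. First, the bounds contain a discretization error of order $\delta$ that no choice of $K$ removes, so each further decimal digit multiplies the number of steps by ten. Second, the theorem optimizes the scheduler separately at each valuation. The robust and angelic-aid relations compare \emph{one} scheduler with a whole region, and such bounds do not decide them (Example~\ref{ex:gap}). This paper addresses both limitations.

\paragraph{Related work.}
The discretization error in~\cite{GVW} is inherited from Guck et al.~\cite{Guck}. For models without parameters, Fearnley et al.~\cite{FRSZ} give higher-order schemes that need $O(\eps^{-1/4})$ time intervals. Quatmann et al.~\cite{QJK} discretize arbitrary schedulers of a single MA, by a translation that depends on its rates and probabilities. For parametric chains without nondeterminism, Han et al.~\cite{HKM} approximate the reachability probability by a polynomial in the parameters; see also~\cite{Ceska}. We extend that idea to nondeterministic models.

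Optimal schedulers of a continuous-time Markov decision process need only finitely many switches~\cite{Miller,RS}. Majumdar et al.~\cite{MSS} use this to decide the parameter-free threshold problem under Schanuel's conjecture. We need a bound on the number of switches that is uniform in the parameters. Uniform bounds of this kind are due to Shen~\cite{Shen}, for Lipschitz piecewise affine systems. We prove the computable version that we use (Lemma~\ref{lem:phases}) and do not count it among our contributions.

\paragraph{Contributions.}
Our main result, Theorem~\ref{thm:main}, removes the discretization error from~\cite[Theorem~2]{GVW}. For a fixed model and time bound, the new bounds have size polynomial in $K$ and error $2^{-\Omega(K\log K)}$. Theorem~\ref{thm:all} gives bounds that preserve every scheduler on the whole region. Both theorems assume non-zenoness, but neither multi-affine functions nor any condition on shared parameters. Together with a hardness result, they give Table~\ref{tab:results}.

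The improvement concerns the dependence on the precision. Our constants and exponents grow very quickly with the model, and we make no claim about practical running times.

\begin{table}[ht]
\caption{Results for a fixed non-zeno pMA and time bound. The region, threshold and $\eps$ are inputs, in binary. Upper bounds hold for every such pMA, and lower bounds for one particular pMA.}
\label{tab:results}
\centering
\setlength{\tabcolsep}{6pt}
\begin{tabular}{l|c|c}
Problem & Precision $\eps$ & Exact\\ \hline
Synthesis & polynomial time & --\\
Feasibility, demonic & polynomial time & decidable under Schanuel\\
Robust, angelic-aid & PSPACE-complete & undecidable
\end{tabular}
\end{table}

\paragraph{Outline.}
Sections~\ref{sec:prelim} and~\ref{sec:pma} fix the notation and the problems. Section~\ref{sec:approx} presents the two approximation theorems, and Section~\ref{sec:solve} derives the algorithms. Section~\ref{sec:hard} states the hardness result, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

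\section{Preliminaries}\label{sec:prelim}

\begin{definition}[Markov automaton]
An MA has a finite state set $S=PS\sqcup MS$ and an initial state $s_0$. Each \emph{probabilistic} state in $PS$ offers a finite nonempty set of actions, each with a distribution over $S$. Each \emph{Markovian} state $s\in MS$ has rates $R(s,s')\ge0$ and exit rate $\lambda(s)=\sum_{s'}R(s,s')$.
\end{definition}

We fix goal states $G$ and a time bound $t>0$, and make the goal states Markovian and absorbing. Let $n=|MS|$, and let $\lambda>0$ bound all exit rates.

A \emph{rule} $d$ selects an action in every probabilistic state, and $D$ is the set of rules. We assume the MA to be \emph{non-zeno}: under each rule, $MS$ is reached almost surely from every state. Let $Z_d(s,\cdot)$ be the distribution of the first Markovian state visited from $s$, which is $s$ itself if $s\in MS$. For $s,s'\in MS$ put
\[
Q_d(s,s')=\sum_{u\in S}R(s,u)Z_d(u,s')-\lambda(s)[s=s'],\qquad \alpha_d=Z_d(s_0,\cdot).
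\]
In the maximum row sum norm, $\|Q_d\|\le2\lambda$ and $\|Q_d-Q_{d'}\|\le2\lambda$.

\paragraph{Time-bounded reachability.}
As in~\cite{GVW}, schedulers are deterministic and depend on the current state and the total elapsed time. Thus a \emph{scheduler} is a measurable map $\sigma:[0,t]\to D$. Under $\sigma$, the Markovian states form a chain with generator $Q_{\sigma(s)}$ at time $s$. Hence
\begin{equation}\label{eq:flow}
Pr^{\MA_\sigma}[\diamond^{\le t}G]=\alpha_{\sigma(0)}\Phi_\sigma(t)\goal,\qquad
\Phi_\sigma(s)=I+\int_0^s\Phi_\sigma(s')Q_{\sigma(s')}\,ds',
\end{equation}
where each $\Phi_\sigma(s)$ is stochastic. The supremum and infimum over $\sigma$ are $\Pmax[\MA,\diamond^{\le t}G]$ and $\Pmin[\MA,\diamond^{\le t}G]$.

\paragraph{Discretization.}
With $N=t/\delta$ steps, the interval certified by~\cite[Theorem~2]{GVW} has width at least
\[
\eps_\delta=1-e^{-\lambda t}(1+\lambda\delta)^{N}\sim\frac{(\lambda t)^2}{2N}\qquad(N\to\infty).
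\]

\paragraph{Real arithmetic.}
We use two known results.
\begin{itemize}
\item[(R1)] For a fixed total number of variables, quantifier elimination over the ordered field of reals takes polynomial time. Polynomials are written densely, with binary rational coefficients~\cite{BPR}.
\item[(R2)] Under Schanuel's conjecture, the first-order theory of the reals with $\exp$, $\sin$ and $\cos$ restricted to $[0,1]$ is decidable. This is due to Macintyre and Wilkie~\cite{MW}; see~\cite{MSS} for this form.
\end{itemize}

\section{Parametric Markov Automata}\label{sec:pma}

A \emph{region} is a product of compact intervals with rational endpoints.

\begin{definition}[Parametric Markov automaton]
A pMA $\MA$ over a region $\Reg_0\subset\mathbb{R}^m$ is an MA whose rates and probabilities are polynomials in $m$ parameters with rational coefficients. Every instantiation $\MA[v]$, $v\in\Reg_0$, must be a non-zeno MA.
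\end{definition}

From now on $t$ and $\lambda$ are rational, and $\lambda$ bounds the exit rates on all of $\Reg_0$. By Cramer's rule, the entries of all $Q_d$ and $\alpha_d$ are rational functions of $v$. By non-zenoness, they have a common denominator $q(v)$ that is positive on $\Reg_0$. If there are no cycles of probabilistic states, we can take $q=1$. The \emph{solution function} of a scheduler is $f_\sigma(v)=Pr^{\MA_\sigma[v]}[\diamond^{\le t}G]$.

\paragraph{Problem statement.}
The following relations are those of~\cite[Definition~5]{GVW}.

\begin{definition}[Satisfaction relations]
For a region $\Reg\subseteq\Reg_0$, a threshold $\theta$ and ${\sim}\in\{<,\le,\ge,>\}$, the four relations are
\begin{align*}
\text{feasibility: }&\exists\sigma\,\exists v\in\Reg:f_\sigma(v)\sim\theta, &
\text{angelic-aid: }&\forall\sigma\,\exists v\in\Reg:f_\sigma(v)\sim\theta,\\
\text{demonic: }&\forall\sigma\,\forall v\in\Reg:f_\sigma(v)\sim\theta, &
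\text{robust: }&\exists\sigma\,\forall v\in\Reg:f_\sigma(v)\sim\theta.
\end{align*}
\end{definition}

\emph{Exact verification} asks whether a relation holds. In \emph{$\eps$-verification}, the answer must be yes if the relation holds for both thresholds $\theta\pm\eps$, and no if it holds for neither.

For \emph{$\eps$-synthesis}, let $V(v)$ be $\Pmax[\MA[v],\diamond^{\le t}G]$ or $\Pmin[\MA[v],\diamond^{\le t}G]$, as required by the property. The task is to partition $\Reg$ into sets $\Reg_<$, $\Reg_>$ and $U$, on which $V<\theta$, $V>\theta$ and $|V-\theta|\le\eps$ respectively. We describe these sets by Boolean combinations of polynomial inequalities, rather than by boxes.

A \emph{fixed model} means fixed $\MA$, $\Reg_0$, $G$ and $t$. The input then consists of $\Reg$, $\theta$ and $\eps\in(0,1/2]$, all rational and written in binary.

\begin{example}\label{ex:gap}
Let the initial state have two actions. They lead to $G$ with probabilities $p$ and $1-p$, and otherwise to a sink. Take $\Reg=[1/4,3/4]$ and the bound $\le2/3$. Each scheduler has value $3/4$ at one endpoint, so the robust relation fails. However, $\Pmin\le1/2$ at every valuation. The robust lower bound in~\cite[Section~5.2]{GVW} is at most $\Pmin$ at one valuation. It therefore cannot detect this violation, for any subregion or time step.
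\end{example}

\section{Model approximations}\label{sec:approx}

Both approximations start from the same expansion. Put
\[
f^K_\sigma=\sum_{j=0}^K\ \int_{0<s_1<\dots<s_j<t}\alpha_{\sigma(0)}Q_{\sigma(s_1)}\cdots Q_{\sigma(s_j)}\goal\,ds,
\qquad \eps_K=\frac{(2\lambda t)^{K+1}}{(K+1)!}.
\]

\begin{lemma}\label{lem:taylor}
$|f_\sigma(v)-f^K_\sigma(v)|\le\eps_K$ for every scheduler $\sigma$ and every $v\in\Reg_0$.
\end{lemma}
\begin{proof}
Iterate the integral equation in~\eqref{eq:flow}. The remainder is the integral of $\alpha_{\sigma(0)}\Phi_\sigma(s_1)Q_{\sigma(s_1)}\cdots Q_{\sigma(s_{K+1})}\goal$ over a simplex of volume $t^{K+1}/(K+1)!$. The integrand has absolute value at most $(2\lambda)^{K+1}$.\qed
\end{proof}

\subsection{Optimal probabilities}

We treat the switching times of the scheduler as additional variables. Let $w=(d_0,\dots,d_B)\in D^{B+1}$, and let $\Delta_B=\{\tau\in\mathbb{R}_{\ge0}^B:\sum_i\tau_i=t\}$. For $\tau\in\Delta_B$, the \emph{$B$-phase scheduler} $(w,\tau)$ uses $d_0$ at time $0$, and then $d_1,\dots,d_B$ for durations $\tau_1,\dots,\tau_B$. Its solution function is
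\begin{equation}\label{eq:product}
f_{w,\tau}=\alpha_{d_0}e^{\tau_1Q_{d_1}}\cdots e^{\tau_BQ_{d_B}}\goal,
\end{equation}
and its truncation is
\begin{equation}\label{eq:poly}
f^K_{w,\tau}=\sum_{k_1+\dots+k_B\le K}\frac{\tau_1^{k_1}\cdots\tau_B^{k_B}}{k_1!\cdots k_B!}\,\alpha_{d_0}Q_{d_1}^{k_1}\cdots Q_{d_B}^{k_B}\goal.
\end{equation}
The next lemma, proved in Appendix~\ref{app:phases}, shows that the number of additional variables depends on neither the valuation nor the precision.

\begin{lemma}\label{lem:phases}
There is an integer $B$, computable from $n$, $|D|$ and $\lceil\lambda t\rceil$, such that in every non-zeno MA with these data, $\Pmax$ and $\Pmin$ are attained by $B$-phase schedulers.
\end{lemma}

\begin{theorem}\label{thm:main}
Let $\MA$ be a non-zeno pMA over $\Reg_0$, let $B$ be as in Lemma~\ref{lem:phases}, and put
\[
V_K(v)=\max_{w\in D^{B+1}}\ \max_{\tau\in\Delta_B}f^K_{w,\tau}(v).
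\]
For every $K\in\mathbb{N}$ and $v\in\Reg_0$,
\[
V_K(v)-\frac{(2\lambda t)^{K+1}}{(K+1)!}\ \le\ \Pmax[\MA[v],\diamond^{\le t}G]\ \le\ V_K(v)+\frac{(2\lambda t)^{K+1}}{(K+1)!}.
\]
For a fixed model, a quantifier-free formula for the graph of $V_K$ can be computed in time polynomial in $K$. The same holds for $\Pmin$, with minima in the definition of $V_K$.
\end{theorem}
\begin{proof}
The same $B$ serves every instantiation. Hence the optimal probability at $v$ equals $\max_{w,\tau}f_{w,\tau}(v)$, and Lemma~\ref{lem:taylor} gives the bounds.

Now fix the model, so that $B$, $m$ and the number of words $w$ are constants. By~\eqref{eq:poly}, $q^{K+1}f^K_{w,\tau}$ is a polynomial of degree $O(K)$ in the $B+m$ variables $(\tau,v)$. It is a sum of polynomially many terms, each a product of $O(K)$ fixed polynomial matrices and a monomial with a factorial coefficient. It can thus be expanded in time polynomial in $K$. The statement $V_K(v)=z$ says that some $(w,\tau)$ has value $z$ and none has a larger value. This formula has a fixed number of variables, so (R1) applies.\qed
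\end{proof}

For a fixed model, precision $\eps$ needs only $K=O(\log(1/\eps)/\log\log(1/\eps))$ as $\eps\to0$.

\subsection{All schedulers}

For the robust relation, we must approximate each solution function as a whole. Enumerating schedulers on a grid of $1/\eps$ steps would give exponentially many functions. Far fewer are needed.

\begin{theorem}\label{thm:all}
Fix a model with $m$ parameters, and put $L=\log^{m+2}(1/\eps)$. There is a finite set $\mathcal{G}_\eps$ of rational functions, each described by $O(L)$ bits, with the following properties.
\begin{enumerate}
\item For every scheduler $\sigma$ there is $g\in\mathcal{G}_\eps$ with $\sup_{\Reg_0}|f_\sigma-g|\le\eps$.
\item For every $g\in\mathcal{G}_\eps$ there is a scheduler $\sigma$ with $\sup_{\Reg_0}|f_\sigma-g|\le\eps$.
\item The set can be listed in time $2^{O(L)}$, together with schedulers as in~(2). It can also be enumerated, without the schedulers, in space polynomial in $\log(1/\eps)$.
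\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:all}.

\section{Solving the verification and synthesis problems}\label{sec:solve}

\subsection{Feasibility, demonic verification and synthesis}

\begin{theorem}\label{thm:easy}
For every fixed model, $\eps$-synthesis and $\eps$-verification of the feasibility and demonic relations take polynomial time. If Schanuel's conjecture holds, exact verification of these two relations is decidable, even when the model is part of the input.
\end{theorem}
\begin{proof}
Choose $K=O(\log(1/\eps))$ with $\eps_K\le\eps/2$. For synthesis, let $\Reg_<$ and $\Reg_>$ be the parts of $\Reg$ where $V_K<\theta-\eps/2$ and $V_K>\theta+\eps/2$, and let $U$ be the rest. These sets are correct by Theorem~\ref{thm:main}, and (R1) describes them in polynomial time.

In the two relations, the quantifiers commute, and the optimum over schedulers is attained. Each relation is therefore of the form $\exists v\in\Reg:V(v)\sim\theta$ or $\forall v\in\Reg:V(v)\sim\theta$. For $\eps$-verification, replace $V$ by $V_K$ and apply (R1).

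For exact verification, use $V$ itself, expressed through~\eqref{eq:product}. Diagonalizable complex matrices are dense. Hence, on matrices of norm at most $2\lambda t$, the graph of the matrix exponential agrees with the closure of the set of pairs
\[
\bigl(C\operatorname{diag}(z_i)C^{-1},\ C\operatorname{diag}(e^{z_i})C^{-1}\bigr),\qquad |z_i|\le2\lambda t+1.
\]
By the addition formulas, this closure is effectively definable in the structure of (R2). As $B$ is computable, so is a defining formula for $V$.\qed
\end{proof}

The experiments in~\cite{GVW} measure synthesis by the volume left undecided. The same improvement holds for this measure.

\begin{corollary}
Fix a model, a full-dimensional region $\Reg$, and a threshold $\theta$ such that $Z=\{v\in\Reg:V(v)=\theta\}$ has volume zero. Then all but a fraction $\eta$ of $\Reg$ can be classified in time polynomial in $\log(1/\eta)$.
\end{corollary}
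\begin{proof}
By Lemma~\ref{lem:phases} and~\eqref{eq:product}, $V$ is continuous and subanalytic on $\Reg$. If $Z$ is empty, then $U$ is empty for small $\eps$. Otherwise, the {\L}ojasiewicz inequality~\cite[Section~6]{BM} gives $c,a>0$ with $\operatorname{dist}(v,Z)\le c|V(v)-\theta|^a$ on $\Reg$. The compact subanalytic set $Z$ has dimension below $m$, so it is an analytic image of a compact manifold of dimension below $m$~\cite[Theorem~0.1]{BM}. Its $\rho$-neighbourhood therefore has volume $O(\rho)$. Thus $U$ has volume $O(\eps^a)$, and we can take $\eps=\Theta(\eta^{1/a})$.\qed
\end{proof}

\subsection{Robust and angelic-aid verification}

\begin{theorem}\label{thm:robust}
For every fixed model with $m$ parameters, $\eps$-verification of the robust and angelic-aid relations is in PSPACE. It can also be solved in time $2^{O(\log^{m+2}(1/\eps))}$ times a polynomial in the input length.
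\end{theorem}
\begin{proof}
Replace the quantifier over $\sigma$ by a loop over $g\in\mathcal{G}_{\eps/2}$, and decide the quantifier over $v$ by (R1). Correctness follows from parts (1) and (2) of Theorem~\ref{thm:all}, and the resource bounds from part (3).\qed
\end{proof}

\section{Hardness of robust verification}\label{sec:hard}

Theorem~\ref{thm:easy} does not extend to the other two relations, unless $\mathrm{P}=\mathrm{PSPACE}$ in the approximate case. This remains true under all the modelling restrictions of~\cite{GVW}.

\begin{theorem}\label{thm:hard}
There are a fixed model with $t=1$ and a fixed rational threshold $\theta$ such that the following holds, both for the robust relation with $\ge\theta$ and for the angelic-aid relation with $<\theta$.
\begin{enumerate}
\item Given $\Reg$ and $\eps$ in binary, $\eps$-verification is PSPACE-complete.
\item Given $\Reg$, exact verification is undecidable.
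\end{enumerate}
The pMA is multi-affine and graph-preserving, and it is acyclic apart from its absorbing states. Its rates are constants, and no two states on a chain of probabilistic states share a parameter.
\end{theorem}

The proof is in Appendix~\ref{app:hard}. Its main idea is to use the parameters as a memory that the scheduler cannot see. Each choice multiplies the probability of a run by its own parameter. The coefficients of $f_\sigma$ then record the joint distribution of the choices made at several random times. We arrange that the mean of $f_\sigma$ over these parameters is $\theta$ for every scheduler, so the robust inequality forces a polynomial identity. This identity constrains the scheduler enough to make it trace a computation. Part~(2) uses that schedulers are deterministic, as they are in~\cite{GVW}.

\section{Conclusion}\label{sec:concl}

For a fixed non-zeno pMA and time bound, the optimal reachability probabilities can be enclosed, on the whole parameter region, at a cost polynomial in the number of digits. This solves synthesis and two of the four satisfaction relations in polynomial time. The other two can be solved to any precision in polynomial space. On some models they are PSPACE-complete and cannot be solved exactly.

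\paragraph{Future work.}
We do not know whether the degree of the polynomial in Theorem~\ref{thm:easy} can be bounded in terms of $m$ alone. We also leave open whether robust verification of a fixed model is possible in time polynomial in $1/\eps$.

\appendix

\section{A uniform bound on the number of phases}\label{app:phases}

We prove Lemma~\ref{lem:phases}. Rescale time so that $2\lambda=1$.

For every vector $x$, one rule maximizes all entries of $Z_dx$ at once. This is the existence of an optimal stationary policy in a stochastic shortest path problem in which all stationary policies terminate~\cite{BT}. Since rates are nonnegative, the same rule maximizes all entries of $Q_dx$.

Let $x$ be the $C^1$ solution of the Lipschitz equation $x'=\max_dQ_dx$ with $x(0)=\goal$. Call $d$ \emph{optimal} at $s$ if $x'(s)=Q_dx(s)$. Some rule is optimal at every time, and each rule is optimal on a closed set. For any scheduler and almost every $s$,
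\[
\frac{d}{ds}\,\Phi_\sigma(s)x(t-s)=\Phi_\sigma(s)\bigl(Q_{\sigma(s)}x(t-s)-x'(t-s)\bigr)\le0,
\]
with equality if $\sigma(s)$ is optimal at $t-s$. A scheduler that does this almost everywhere, and whose rule at time $0$ maximizes $\alpha_dx(t)$, therefore attains $\Pmax$. For $\Pmin$, start from $x(0)=-\goal$.

It remains to cover $[0,t]$ by boundedly many intervals with one optimal rule each. Put
\[
C_0=1,\qquad C_{k+1}=5C_k^2,\qquad \ell=2^{-n-1}/C_n,\qquad H=4^{4^n}.
\]
Let $I$ be a closed interval of length at most $\ell$. Call $D'\subseteq D$ \emph{sufficient} on $I$ if it contains an optimal rule for every time in $I$. The \emph{switching functions} of $D'$ are the functions $cx$, where $c$ is a row of $Q_d-Q_{d'}$ for some $d,d'\in D'$.

\begin{lemma}\label{lem:rolle}
Let $D'$ be sufficient on $I$. Suppose that $I$ contains $H$ distinct points such that every switching function has a zero between any two of them. Then all switching functions vanish on $I$.
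\end{lemma}
\begin{proof}
We first select points at geometrically growing distances. Cut the convex hull of the points at its midpoint. Keep a half that contains at least half of the points, and record the extreme point of the other half. Repeat this $2\cdot4^n$ times, and take a surviving point as the origin. At least $4^n$ recorded points lie on the same side of it, and each of these is at most half as far from the origin as the previous one. After reflecting time if necessary, we have $4^n$ points $0<r_0<r_1<\cdots$ with $r_{i+1}\ge2r_i$.

Fix $A=Q_d$ for some $d\in D'$, and define
\[
z_{c,k}=cA^kx,\qquad M_k(r)=\max_{c,\ j\le k,\ s\in[0,r]}|z_{c,j}(s)|,\qquad M_{-1}=0.
\]
As $D'$ is sufficient, the entries of $\max_{d'}Q_{d'}x-Ax$ are at each time values of switching functions. Moreover $\|c\|_1\le1$ and $\|A\|\le1$. Hence, with the sign given by the direction of time,
\begin{equation}\label{eq:chain}
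|z_{c,k}'\mp z_{c,k+1}|\le\max_{c'}|z_{c',0}|\quad\text{on }I.
\end{equation}

We show by induction on $k\le n$ that some subsequence of at least $4^{n-k}$ points, again written $r_0,r_1,\dots$, has two properties:
\begin{itemize}
\item[(a)] $M_{k-1}(r)\le C_k\int_0^rM_k$ for all $r\ge r_0$ in $I$;
\item[(b)] for each $c$, every $[r_i,r_{i+1}]$ contains a point $s$ with $|z_{c,k}(s)|\le C_kM_{k-1}(s)$.
\end{itemize}
Both hold for $k=0$. Assume them for some $k<n$. By~\eqref{eq:chain}, $|z_{c,k}'|\le2M_{k+1}$. Integrate from the point that (b) provides in $[r_0,r_1]$, and use (a). For $r\ge r_1$ this gives
\[
M_k(r)\le C_kM_{k-1}(r)+2\int_0^rM_{k+1}\le(C_k^2+2)\int_0^rM_{k+1}.
\]
Next take points $s\in[r_i,r_{i+1}]$ and $s'\in[r_{i+2},r_{i+3}]$ from (b). Since $s'\ge2s$ and $M_k$ is nondecreasing,
\[
|z_{c,k}(s')-z_{c,k}(s)|\le2C_k^2\int_0^{s'}M_k\le4C_k^2\int_s^{s'}M_k.
\]
Thus $|z_{c,k}'|\le4C_k^2M_k$ at some point of $[s,s']$. Otherwise the continuous function $z_{c,k}'$ would have constant sign and too large an integral. At that point, \eqref{eq:chain} gives $|z_{c,k+1}|\le C_{k+1}M_k$. The subsequence $r_1,r_4,r_7,\dots$ therefore satisfies (a) and (b) for $k+1$.

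The eigenvalues of $A$ have modulus at most $1$, so Cayley--Hamilton gives $|z_{c,n}|\le2^n\max_{k<n}|z_{c,k}|$. Property (a) for $k=n$ now yields
\[
M_{n-1}(r_0)\le C_n2^n\ell\,M_{n-1}(r_0)=\tfrac12M_{n-1}(r_0).
\]
So the vector $z=(z_{c,k})_{c,\,k<n}$ vanishes at the origin. It satisfies $\|z'\|_\infty\le(2^n+1)\|z\|_\infty$ on $I$, and hence vanishes on $I$ by Gronwall's inequality.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:phases}]
Let $D'$ be sufficient on $I$. If all switching functions vanish on $I$, then every rule in $D'$ is optimal throughout $I$.

Otherwise, let $b_0$ be the left endpoint of $I$. Until the right endpoint is reached, let $b_{i+1}$ be the largest $b\ge b_i$ in $I$ such that some switching function has no zero in $(b_i,b)$. If $b_{i+1}=b_i$, the zeros of every switching function accumulate at $b_i$ from the right, contrary to Lemma~\ref{lem:rolle}. So the sequence is strictly increasing. By maximality, every switching function has a zero in $(b_i,b_{i+2})$. Lemma~\ref{lem:rolle}, applied to $b_0,b_2,b_4,\dots$, shows that there are at most $2H$ intervals.

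On each $(b_i,b_{i+1})$, some entry of $(Q_d-Q_{d'})x$ with $d,d'\in D'$ has a fixed strict sign. One of $d,d'$ is then nowhere optimal on this open interval. Removing it leaves a set that is sufficient on $[b_i,b_{i+1}]$. By induction on $|D'|$, at most $(2H)^{|D|}$ pieces are needed for $I$. In the original time scale, we can take $B=\lceil2\lceil\lambda t\rceil/\ell\rceil\,(2H)^{|D|}$.\qed
\end{proof}

\section{Approximating all solution functions}\label{app:all}

We prove Theorem~\ref{thm:all} by applying Euler's method to the coefficients of $f_\sigma^K$. That Euler's method needs only polynomial space is a classical observation~\cite{Ko}. In this appendix, constants depend on the model, but not on $K$ or $\eps$.

\begin{proof}[of Theorem~\ref{thm:all}]
Choose $K=O(\log(1/\eps))$ with $\eps_K\le\eps/2$. Define row vectors of polynomials in $v$ by
\[
Y_0=q\,\alpha_{\sigma(0)},\qquad Y_j(s)=\int_0^sY_{j-1}(s')\,qQ_{\sigma(s')}\,ds'\quad(1\le j\le K).
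\]
Let $Y$ be the vector of all their coefficients. The degrees are $O(K)$, so $Y$ has dimension $r=O(K^{m+1})$. It solves a linear equation $Y'=YL_{\sigma(s)}$. Each $L_d$ shifts the index $j$ and multiplies by a fixed polynomial matrix, so its operator norm for $\|\cdot\|_1$ is $O(1)$.

A coefficient vector $Y$ defines the rational function $g_Y=\sum_{j\le K}q^{-j-1}Y_j\goal$. We have $g_{Y(t)}=f_\sigma^K$. Since $\Reg_0$ is compact and $q>0$ on it, there is a constant $C\ge1$ with
\begin{equation}\label{eq:eval}
\sup_{\Reg_0}|g_Y-g_{\hat Y}|\le C^{K+1}\|Y-\hat Y\|_1.
\end{equation}

Consider the following graph with layers $0,\dots,N$. Its nodes are coefficient vectors whose entries are multiples of $1/(rN^2)$. The start nodes are the rounded values of $Y(0)$, one for each choice of $\sigma(0)$. For each distribution $\mu$ on $D$ whose weights are multiples of $1/N$, an edge leads from $\hat Y$ to the rounding of
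\[
\hat Y\Bigl(I+\frac tN\sum_d\mu(d)L_d\Bigr).
\]
All reachable nodes have norm $O(1)$.

On a time interval of length $t/N$, the exact propagator is $I+\frac tN\sum_d\bar\mu(d)L_d+O(N^{-2})$, where $\bar\mu(d)$ is the fraction of the interval on which $d$ is used. Given a scheduler, round each $\bar\mu$ to obtain a path. Given a path, obtain a scheduler by using the rules one after another, for the fractions $\mu(d)$ of each interval. In both cases the error per step is $O(N^{-2})$, and earlier errors grow by a factor $1+O(1/N)$ per step. Hence the last node of the path is within $O(1/N)$ of $Y(t)$.

Take $N$ to be a large enough constant multiple of $C^{K+1}/\eps$, so that $N=\eps^{-O(1)}$. Let $\mathcal{G}_\eps$ consist of the functions $g_{\hat Y}$ for the reachable nodes $\hat Y$ of layer $N$. Parts (1) and (2) follow from~\eqref{eq:eval} and Lemma~\ref{lem:taylor}.

A node has $O(r\log(rN))=O(L)$ bits and $N^{O(1)}$ outgoing edges. Each edge is computed in time polynomial in $L$. Breadth-first search gives the time bound and the witnessing paths. For the space bound, run through all nodes of layer $N$ and test reachability by Savitch's algorithm.\qed
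\end{proof}

\section{Details of the hardness construction}\label{app:hard}

Fix a deterministic one-tape Turing machine $T$ that accepts an undecidable set. We also require that, on inputs beginning with a special symbol, $T$ evaluates a quantified Boolean formula in polynomial space. All constants below depend only on $T$.

\subsection{From computations to integral inequalities}

We use the standard encoding of a machine as a piecewise affine map~\cite{Moore,KCG}. Tracing its iterates by a path with finitely many directions is in the spirit of~\cite{AMP}.

Number the states by integers and the tape symbols by $0,\dots,b/2-1$, with blank $0$. Encode a half-tape $a_1a_2\dots$, read away from the head, by $\sum_i2a_ib^{-i}$. The scanned cell belongs to the right half. A half-tape with first symbol $a$ has its code in $[2a/b,(2a+1)/b]$. A configuration is thus a point of one of finitely many boxes
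\[
\mathcal{B}_i=\{q_i\}\times[l_i^-,l_i^+]\times[m_i^-,m_i^+],\qquad 1\le i\le\nu.
\]
These boxes have mutual distance at least $1/b$ in the maximum norm. On $\mathcal{B}_i$, a step of $T$ is an affine map $A_i$. Its linear part is $\operatorname{diag}(0,b^{-j},b^{j})$, where $j\in\{-1,0,1\}$ is the head move. Halting configurations are fixed points.

For $\br\in\mathbb{R}^5$, let $\bar\br$ denote its first three coordinates. Define
\begin{align*}
\Pi(\br,\br')=\prod_{i=1}^{\nu}\Bigl[&(r_1-q_i)^2+\bigl((r_2-l_i^-)(l_i^+-r_2)-(r_4')^2\bigr)^2\\
&+\bigl((r_3-m_i^-)(m_i^+-r_3)-(r_5')^2\bigr)^2+\|\bar\br'-A_i\bar\br\|_2^2\Bigr].
\end{align*}
If $\bar\br'$ is the successor of the configuration $\bar\br$, then $\Pi=0$ for suitable $r_4',r_5'\in[0,1]$. Conversely, if $\Pi\le\rho\le1$, then some factor is at most $\rho^{1/\nu}$. For its index $i$,
\begin{equation}\label{eq:near}
\operatorname{dist}_\infty(\bar\br,\mathcal{B}_i)\le\rho^{1/(4\nu)},\qquad\|\bar\br'-A_i\bar\br\|_\infty\le\rho^{1/(4\nu)}.
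\end{equation}

Let $\Sigma=\{\pm1,\dots,\pm11,\star,\circ\}$. A \emph{control} is a measurable map $u:[0,1]\to\Sigma$. Let $X_a(s)$ be the time spent on the letter $a$ up to time $s$, and put $h=X_\star(1)$. If $h>0$, the control defines a path $\xi=(\br,\br',\zeta)\in\mathbb{R}^5\times\mathbb{R}^5\times\mathbb{R}$ by
\[
\xi_k(s)=\xi_k(0)+\bigl(X_{+k}(s)-X_{-k}(s)\bigr)/h.
\]
Initially $\zeta=0$, and both registers $\br,\br'$ hold the input configuration followed by two zeros.

Each letter $a$ has a nonnegative penalty $\gamma_a(\xi)$:
\begin{center}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{c|c|c|c|c}
moves $\br'$ & moves $\br$ & raises $\zeta$ & lowers $\zeta$ & $\star,\circ$\\ \hline
$\zeta^2$ & $(\zeta-1)^2$ & $\Pi(\br,\br')$ & $\Pi(\br',\br)$ & $0$
\end{tabular}
\end{center}
Let $\kappa$ be the largest degree of these polynomials, and put
\[
E=h^\kappa\Bigl(\sum_a\int_0^1\gamma_a(\xi)\,dX_a+(\zeta(1)-1)^2+(r_1'(1)-q_{\rm acc})^2\Bigr).
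\]
The factor $h^\kappa$ clears all denominators, so $E$ is defined for $h=0$ as well. For a rational $h_0\in[0,1]$, we consider the inequalities
\begin{equation}\label{eq:two}
E\le0,\qquad h\ge h_0+\int_0^1\bigl(X_\circ(s)-s/2\bigr)^2ds.
\end{equation}
The last integral is positive for every control, because $X_\circ'\in\{0,1\}$ almost everywhere. Hence~\eqref{eq:two} forces $h>0$ even when $h_0=0$.

\begin{lemma}\label{lem:machine}
There is a constant $c>0$ with the following properties.
\begin{enumerate}
\item If $T$ accepts within $k$ steps and $h_0\le c/(k+1)$, then some control satisfies~\eqref{eq:two}.
\item Suppose a control has $h>0$, and $T$ visits at most $P$ cells in its first $3/h$ steps. If $E\le c\,h^{\kappa+1}(hb^{-P})^{4\nu}$, then $T$ accepts.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Pad the computation to an odd number of steps. At $\zeta=0$, write the successor of $\br$ into $\br'$, one coordinate at a time and including the two auxiliary coordinates. Raise $\zeta$ to $1$, write the successor of $\br'$ into $\br$, lower $\zeta$ to $0$, and continue. This path has no penalty, ends with $\zeta=1$ and $r_1'=q_{\rm acc}$, and has length $L=O(k+1)$.

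Take $h=1/(2L+2)$, which exceeds $h_0$ if $c$ is small. Tracing the path, and then using $\star$ for time $h$, takes time $1/2$. Fill the other half with $\circ$, interleaved so finely that the integral in~\eqref{eq:two} is at most $h-h_0$.

(2) Put $\rho=E/h^{\kappa+1}$, so the bracket in the definition of $E$ equals $h\rho$. While $\zeta\le2/3$, the letters that move $\br$ have penalty at least $1/9$. Thus $\br$ moves by at most $9\rho$ in total during such times. Likewise, $\br'$ moves by at most $9\rho$ while $\zeta\ge1/3$.

Put $t_0=0$. Let $t_k$ be the first time after $t_{k-1}$ at which $\zeta$ equals $2/3$ for odd $k$, or $1/3$ for even $k$. Let $s_k$ be the last time before $t_k$ at which $\zeta$ takes the other of these two values. During the crossing $[s_k,t_k]$, the letter that moves $\zeta$ in the direction of the crossing is used for time at least $h/3$. So there are at most $3/h$ crossings. Each contains a time at which $\Pi(\br,\br')\le3\rho$ for odd $k$, or $\Pi(\br',\br)\le3\rho$ for even $k$. Let $\mathbf{c}_k$ be the value at that time of $\bar\br'$ or $\bar\br$, respectively. Let $\mathbf{c}_0$ be the input configuration.

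On $[s_k,t_{k+1}]$ we have $\zeta\ge1/3$ for odd $k$ and $\zeta\le2/3$ for even $k$. Also $\zeta\le2/3$ on $[0,t_1]$. Hence the register holding $\mathbf{c}_k$ moves by at most $9\rho$ until the next crossing ends. By~\eqref{eq:near}, for each $k\ge1$ there is an $i$ with
\[
\operatorname{dist}_\infty(\mathbf{c}_{k-1},\mathcal{B}_i)\le\eta,\qquad\|\mathbf{c}_k-A_i\mathbf{c}_{k-1}\|_\infty\le\eta,
\]
where $\eta=O(\rho^{1/(4\nu)})$. For small $c$ we have $\eta<hb^{-P-1}/6$.

We claim that $\mathbf{c}_k$ is within $k\eta b^P<1/(2b)$ of the true $k$-th configuration. Suppose this holds before step $k$. Since the boxes are $1/b$ apart, the maps $A_i$ used in steps $1,\dots,k$ are those of the true computation. A product of consecutive linear parts has entries at most $b^P$, as the exponent is a net head displacement. Summing the $k$ errors proves the claim.

Finally, the last two terms of $E$ give $|\zeta(1)-1|\le\sqrt\rho<1/3$ and $|r_1'(1)-q_{\rm acc}|\le\sqrt\rho$. So the last crossing has an odd index $k$, and $\zeta\ge1/3$ from $s_k$ on. The state of the true $k$-th configuration is then within $1/(2b)+9\rho+\sqrt\rho<1$ of $q_{\rm acc}$, and hence equals it.\qed
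\end{proof}

For a control $u$ and an integer $J$, let $\pi(u)$ be the distribution of the word $u(s_1)\dots u(s_J)$, where $s_1<\dots<s_J$ are $J$ independent uniform points of $[0,1]$, sorted. The next lemma is a probabilistic form of the shuffle identity for iterated integrals~\cite{Ree}.

\begin{lemma}\label{lem:linear}
For a constant $J\ge2$, both sides of both inequalities in~\eqref{eq:two} are linear functions of $\pi(u)$. Their coefficients are fixed rational polynomials in $\xi(0)$ and $h_0$.
\end{lemma}
\begin{proof}
Substitute $s=\sum_aX_a(s)$ and expand. Each side becomes a combination of terms of bounded degree. Each term is a product of totals $X_a(1)$, multiplied by at most one integral $\int X_{a_1}\cdots X_{a_k}\,dX_{a_0}$.

This integral is the probability that $k+1$ independent uniform points carry the letters $a_0,\dots,a_k$, and that the first point is the largest. Each total is the probability that one further point carries a given letter. Thus every term is the probability of an event determined by the ranks and letters of at most $J$ points. The ranks form a uniform permutation independent of the sorted points, so this probability is a rational linear function of $\pi(u)$. The constant term is covered by $\sum_w\pi(u)_w=1$.\qed
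\end{proof}

\subsection{Making the threshold rational}

Let $y=e^{-1}$. Probabilities at time $1$ will be polynomials in $y$, while the threshold has to be rational. One more parameter $z$ lets us cancel such a polynomial. A \emph{coin with value $p$} is a probabilistic state that continues with probability $p$ and otherwise enters a non-goal sink.

\begin{lemma}\label{lem:offset}
For every $C\in\mathbb{Q}[Y]$ there are rationals $\theta_0,A>0$ such that, for $z\in[7/20,2/5]$, the function
\[
\theta_0-C(y)+A(1-y)(z-y)^2
\]
is a positive rational combination of reachability probabilities of pMA at time $1$. These pMA have no nondeterminism and satisfy the restrictions in Theorem~\ref{thm:hard}.
\end{lemma}
\begin{proof}
Call $F\in\mathbb{Q}[Y]$ \emph{realizable} if $F(y)$ is a rational constant plus a nonnegative rational combination of numbers $\Pr[\tau\le1]$. Here each $\tau$ is a sum of independent exponential delays with integer rates.

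One delay of rate $k$ gives $1-y^k$. Two delays of rates $1$ and $k\ge2$ give $1+(y^k-ky)/(k-1)$. So $-Y^k$ and $Y^k-kY$ are realizable. It follows that, for every $F$, the polynomial $F-aY$ is realizable for all large rational $a$.

One delay of rate $1$ and $j$ delays of rate $2$ give, by convolution,
\[
1+2^j(b_jy^2-y),\qquad b_j=\sum_{i<j}\frac{1-2^{i-j}}{i!}.
\]
Since $b_j\to e>8/3$, the polynomial $\frac83Y^2-Y$ is realizable.

Write $A(1-Y)(z-Y)^2-C(Y)=Az^2(1-Y)+F_z(Y)$, where
\[
F_z=\tfrac38A(1+2z)\bigl(\tfrac83Y^2-Y\bigr)-AY^3-C(Y)-A\bigl(\tfrac54z-\tfrac38\bigr)Y.
\]
For $z\in\{1/3,1/2\}$ we have $\frac54z-\frac38>0$. Hence $F_{1/3}$ and $F_{1/2}$ are realizable for large $A$. Choose $\theta_0$ so that the constants in the realizations of $\theta_0+F_{1/3}$ and $\theta_0+F_{1/2}$ are positive. A positive constant is the weight of a model that enters $G$ at once. As $F_z$ is affine in $z$,
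\[
\theta_0+F_z=(3-6z)(\theta_0+F_{1/3})+(6z-2)(\theta_0+F_{1/2}).
\]
Both factors $3-6z$ and $6z-2$ lie in $(0,1)$ on the given interval, and we implement them by an initial coin. The remaining term $z^2(1-y)$ comes from two coins with value $z$, separated by a delay of rate $1$.\qed
\end{proof}

\subsection{The automaton}

\paragraph{The recorder.}
This component has stages $j=1,\dots,J$, after which it enters $G$. Stage $j$ proceeds as follows.
\begin{enumerate}
\item Select a mode $\beta_j\in\{\mathsf{wait},\mathsf{skip}\}$, uniformly at random except that $\beta_1=\mathsf{wait}$.
\item Pass a coin with value $x_{j,\beta_j}$. In mode $\mathsf{wait}$, also take a delay of rate $J-j+1$.
\item Enter a state $c_j$, common to both modes, where the scheduler selects $a_j\in\Sigma$.
\item Pass a coin with value $x_{j,a_j}$.
\end{enumerate}
All the $x_{j,\cdot}$ are distinct parameters with range $[1/4,3/4]$.

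A \emph{record} is a tuple $w=(\beta_1,a_1,\dots,\beta_J,a_J)$. Let $W$ be the number of records, and let $x^w$ be the product of the $2J$ parameters along $w$. Let $S_w(\sigma)$ be the probability of completing the record $w$ by time $1$ when the coins are omitted. The recorder reaches $G$ in time with probability $\sum_wS_wx^w$.

The total $\sum_wS_w$ is at most $1-y^J$ and does not depend on $\sigma$. It is a rational polynomial in $y$, because the rates are distinct integers.

\paragraph{The comparator.}
Let $N_0=2^{W+2}$. After a delay of rate $J$, the scheduler selects $i\in\{0,\dots,N_0\}$. Action $0$ enters $G$ with probability $1/2$. An action $i\ge1$ does so with probability
\[
\frac12-\frac1{2W}\Bigl(\sum_w(p_{i,w}-1)x^w-4^{-J}\Bigr),
\]
where the $p_{i,w}\in[0,2]$ are further parameters. This function is multi-affine with values in $(0,1)$. The remaining probability goes to the sink. Let $\mu_i$ be the probability of selecting $i$ by time $1$. By dividing $[0,1]$ into intervals, a scheduler can realize any $\mu\ge0$ with sum $1-y^J$.

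\paragraph{The whole model.}
Choose $C\in\mathbb{Q}[Y]$ with $C(y)=4^{-J}\sum_wS_w+W(1-y^J)$. Give the recorder weight $1$ and the comparator weight $2W$. Add the weighted components that Lemma~\ref{lem:offset} provides for this $C$. The initial state branches to the components in proportion to their weights. Let $\omega$ be the reciprocal of the total weight, and put $\theta=\omega\theta_0$. Let $\Reg_0$ be the product of the parameter ranges. This model depends only on $T$, and it has all the structural properties listed in Theorem~\ref{thm:hard}.

\begin{lemma}\label{lem:cone}
Let $\mathcal{K}$ be the cone generated by rational probability vectors $k_1,\dots,k_{N_0}\in\mathbb{R}^W$. Let $\Reg\subseteq\Reg_0$ be the region given by $p_{i,w}\le1+k_{i,w}$.
\begin{enumerate}
\item If $S(\sigma)\in\mathcal{K}$ for some $\sigma$, then the robust relation with $\ge\theta$ holds on $\Reg$.
\item If $\min_\Reg f_\sigma\ge\theta-\eps$ for some $\eps\ge0$, then $\operatorname{dist}(S(\sigma),\mathcal{K})=O(\eps)$, with a constant independent of $\mathcal{K}$.
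\end{enumerate}
\end{lemma}
\begin{proof}
The function $f_\sigma$ is nonincreasing in each $p_{i,w}$, and as a function of $z$ it is least at $z=y\in[7/20,2/5]$. Put $\Delta=S(\sigma)-\sum_{i\ge1}\mu_ik_i$. Substituting $p_{i,w}=1+k_{i,w}$ and $z=y$ gives
\[
\min_\Reg f_\sigma=\theta+\omega\min_x\sum_w\Delta_w\bigl(x^w-4^{-J}\bigr).
\]
The last sum has mean zero over the box of the $x$-parameters. It is a nonzero polynomial if $\Delta\ne0$, since distinct records have distinct monomials. Its minimum is therefore negative for $\Delta\ne0$. By compactness and positive homogeneity, the minimum is at most $-c'\|\Delta\|_1$ for a constant $c'>0$. This proves (2).

For (1), write $S=\sum_{i\ge1}\mu_ik_i$ with $\mu_i\ge0$. Then $\sum_{i\ge1}\mu_i=\sum_wS_w\le1-y^J$. Let the scheduler realize these $\mu_i$ in the comparator and give the remaining mass to action $0$. Then $\Delta=0$.\qed
\end{proof}

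\subsection{The reduction}

\begin{proof}[of Theorem~\ref{thm:hard}]
Reparametrize time $\tau\in[0,1]$ by $s=(1-e^{-\tau})/(1-y)$. The choices of a scheduler in $c_1,\dots,c_J$ become controls $u_1,\dots,u_J$. Two groups of records matter.

In records with $\beta_2=\dots=\beta_J=\mathsf{skip}$, all $c_j$ are visited at the same time. In terms of $s$, the density of that time is bounded below on $[0,1]$. Call such a record \emph{inconsistent} if its letters are not all equal. The set on which the $u_j$ disagree has measure at most a constant times the total $S$-mass of the inconsistent records.

In records with $\beta_1=\dots=\beta_J=\mathsf{wait}$, the delays have rates $J,J-1,\dots,1$. The visiting times are thus distributed as $J$ sorted independent exponential variables of rate $1$. Conditioned on the last being at most $1$, their $s$-values are sorted independent uniform points. If all $u_j$ equal $u$, this part of $S$ is therefore $2^{1-J}(1-y)^J\pi(u)$.

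Given an input of $T$ and a value $h_0$, define a cone $\mathcal{K}\subseteq\mathbb{R}^W_{\ge0}$ by two requirements. The entries of the inconsistent records are zero, and the all-$\mathsf{wait}$ entries satisfy the two linear inequalities from Lemma~\ref{lem:linear}. The probability vectors in $\mathcal{K}$ form a polytope. It is nonempty, as the remaining entries are unconstrained. It is defined by equations and at most $W+2$ inequalities, so it has at most $N_0$ vertices. Since $W$ is a constant, they can be computed in polynomial time. List them, with repetitions, as $k_1,\dots,k_{N_0}$, and let $\Reg$ be the region of Lemma~\ref{lem:cone}. We obtain two facts.
\begin{itemize}
\item[(A)] If a control $u$ satisfies~\eqref{eq:two}, then the robust relation with $\ge\theta$ holds on $\Reg$.
\item[(B)] If it holds with $\ge\theta-\eps$ for some $\eps\ge0$, then some control satisfies both inequalities in~\eqref{eq:two} up to an additive error $O(\eps)$.
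\end{itemize}
For (A), take $u_j=u$ for all $j$ and apply Lemma~\ref{lem:cone}(1). For (B), Lemma~\ref{lem:cone}(2) puts $S$ within $O(\eps)$ of $\mathcal{K}$. So the $u_j$ agree outside a set of measure $O(\eps)$, and the normalized all-$\mathsf{wait}$ part of $S$ is $\pi(u_1)+O(\eps)$. The coefficients of the two inequalities are bounded, because $\xi(0)$ and $h_0$ are. Hence $u_1$ is the required control.

\emph{Undecidability.} Take $h_0=0$. If $T$ accepts, the robust relation holds by Lemma~\ref{lem:machine}(1) and (A). Conversely, if it holds, then (B) with $\eps=0$ gives a control with $h>0$ and $E=0$. By Lemma~\ref{lem:machine}(2), with $P=\lceil3/h\rceil+1$, the machine accepts.

\emph{PSPACE-hardness.} Let the input encode a quantified Boolean formula. Then $T$ uses at most $P$ cells, for a known polynomial $P$ in the input length, and halts within $2^{O(P)}$ steps. Choose $h_0=2^{-C_1P}$, with $C_1$ large enough for Lemma~\ref{lem:machine}(1). If the formula is true, the robust relation holds with threshold $\theta$.

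Next choose $\eps=2^{-C_2P}$ with $C_2$ much larger than $C_1$. Suppose the relation holds with threshold $\theta-2\eps$. Then (B) gives a control with $h\ge h_0/2$ and $E=O(\eps)$. Lemma~\ref{lem:machine}(2) applies, so the formula is true. Thus $\eps$-verification with threshold $\theta-\eps$ decides the formula.

To keep the threshold fixed, include one more component of weight $1$ when forming the model, and count it in $\omega$. It consists of a coin with a new parameter $z'\in[1/4,3/4]$ that leads to $G$. Replace $\theta$ by $\omega(\theta_0+1/4)$. With the full range of $z'$, Lemma~\ref{lem:cone} and the arguments above are unchanged. Restricting the region to $z'\ge1/4+\eps/\omega$ raises $\min_\Reg f_\sigma$ by exactly $\eps$ for every $\sigma$. On that region, $\eps$-verification with threshold $\theta$ decides the formula.

Membership in PSPACE is Theorem~\ref{thm:robust}. The angelic-aid relation with $<\theta$ is the negation of the robust relation with $\ge\theta$, so both statements hold for it as well.\qed
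\end{proof}

\end{document}
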